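\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}\newcommand{\bB}{\mathbf B}\newcommand{\bC}{\mathbf C}
\newcommand{\bD}{\mathbf D}\newcommand{\bF}{\mathbf F}\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}\newcommand{\bI}{\mathbf I}\newcommand{\bK}{\mathbf K}
\newcommand{\bM}{\mathbf M}\newcommand{\bN}{\mathbf N}\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}\newcommand{\bQ}{\mathbf Q}\newcommand{\bR}{\mathbf R}
\newcommand{\bS}{\mathbf S}\newcommand{\bX}{\mathbf X}\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\va}{\mathbf a}\newcommand{\ve}{\mathbf e}\newcommand{\vg}{\mathbf g}
\newcommand{\vm}{\mathbf m}\newcommand{\vu}{\mathbf u}\newcommand{\vw}{\mathbf w}
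\newcommand{\vx}{\mathbf x}\newcommand{\vy}{\mathbf y}\newcommand{\vz}{\mathbf z}
\newcommand{\one}{\boldsymbol\iota}\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Del}{\boldsymbol\Delta}\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\Lam}{\boldsymbol\Lambda}\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\bPi}{\boldsymbol\Pi}\newcommand{\bPsi}{\boldsymbol\Psi}
\newcommand{\Sig}{\boldsymbol\Sigma}\newcommand{\Th}{\boldsymbol\Theta}
\newcommand{\E}{\mathrm E}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\dg}{dg}

\title{\textbf{Estimating the Own Effect When the Network Is Unknown:\\ A Sharp Threshold and an Efficiency Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the coefficient $\beta$ on an individual's own covariate in a linear panel model with $n$ individuals, $T>n$ periods, and an unknown peer effect coefficient for every ordered pair. The network need not be sparse. We condition on the regressors and assume that $\beta\neq0$, that the covariate has no contextual effect, and that the errors are serially independent. Under regularity conditions, a single noise-to-signal ratio $q$ decides whether $\beta$ can be estimated at the rate $\sqrt{nT}$. If $q$ is bounded by a constant below one, a bias-corrected harmonic mean of individual instrumental variable estimates attains this rate and is asymptotically normal, with a closed-form standard error. If $q$ tends to a limit of one or more, no estimator attains this rate uniformly over a neighborhood of the model, however small, that permits cross-sectional error correlation. For $n$ proportional to $T$ and $q$ below the threshold, we obtain the exact minimax variance over such neighborhoods. Both lower bounds are proved around well-conditioned networks with independent Gaussian errors. With i.i.d.\ Gaussian regressors and errors, the threshold is $n/T=R^2$, where $R^2$ is the population fit of the regression without peer effects.
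\end{abstract}

\section{Introduction}

Many studies that worry about peer effects are not about peer effects. Their object is the response of an individual's outcome to her own treatment or characteristic, holding the outcomes of others fixed. Interactions distort the usual estimate of this response because a change in one outcome travels through the network and comes back. If individuals form pairs with reciprocal effect $\rho$ and have independent covariates, a pooled regression estimates $\beta/(1-\rho^2)$ instead of the own effect $\beta$. The standard corrections use network data, which are often unavailable.

\citet{JL} address this concern with an Anderson--Rubin test. Their unrestricted model gives each of the $n(n-1)$ ordered pairs its own coefficient, and the covariates of all potential peers serve as instrumental variables (IVs). They allow $n$ and $T$ to grow at the same rate, subject to $n<T$, and suggest the test as a check on estimates of $\beta$ that ignore the network. \citet{BJ} and \citet{CLG} develop tests of the same hypothesis for shorter and heteroskedastic panels. These tests leave the unrestricted model unestimated, so a researcher whose test rejects has no replacement for the estimate being checked. We ask whether $\beta$ can be estimated in the unrestricted model at the full rate $\sqrt{nT}$, although the number of nuisance coefficients on endogenous regressors is proportional to the sample size.

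Existing estimators for unknown networks limit that number in some way. \citet{DRS} identify links from panel data with $n$ fixed, and \citet{LQT} use many small networks. For large networks, \citet{Manresa}, \citet{LS} and \citet{CHW} rely on sparsity of the links or of their deviations from a known network. The closest result in terms of rate is that of \citet{OSW}, who estimate an own effect at the rate $\sqrt{nT}$ when spillovers are sparse and operate through covariates.\footnote{The average direct effect of \citet{SAH} can be estimated under unknown interference, but it is a different parameter. It includes the feedback through the network and equals $\beta/(1-\rho^2)$ in the example above.}

We answer the question without sparsity. The answer depends on a number $q$, defined in Equation (\ref{qbv}), which measures the sampling noise in the reduced form relative to $\beta^2$. When $q$ is bounded by a constant below one, Proposition \ref{prop1} gives a closed-form estimator and a valid confidence interval of width $O_p(1/\sqrt{nT})$. The errors may be non-Gaussian and correlated across individuals, provided they are linear in independent innovations and independent over time.

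Our main result, Proposition \ref{prop2}, concerns all estimators. Start from any well-conditioned network with independent Gaussian errors, and let $n$ be proportional to $T$. Allow $\beta$, the network and the error covariance matrix to vary by an arbitrarily small fixed amount, with the regressors held fixed. If the limit of $q$ is at least one, the rate $\sqrt{nT}$ is unattainable over this neighborhood. If it is below one, we find the exact local minimax variance, which a weighted version of our estimator attains. With i.i.d.\ Gaussian regressors, homoskedastic errors and $n/T\to\lambda$, the threshold is $\lambda=R^2$. When there are in fact no peer effects, robustness to them multiplies the variance of least squares by exactly $(1-\lambda)/(1-\lambda/R^2)^2$. To our knowledge, neither the rate without sparsity in this regime nor these bounds have been obtained before.

The paper is also related to work on many instruments \citep{Bekker} and many exogenous covariates \citep{CJN}. Here each equation is exactly identified, and the difficulty is the number of endogenous regressors. \citet{XWN} give finite-sample bounds for a single IV equation of growing dimension, whereas we pool $n$ equations to gain a factor of $\sqrt n$. \citet{KZ} and \citet{Kol} give conditions on dimension and smoothness under which functionals of a large parameter can be estimated with the classical efficient variance. In our regime that variance is unattainable. The proof of Proposition \ref{prop1} builds on Gaussian limits for traces of non-Hermitian random matrices \citep{RS}, and it adapts the characteristic polynomial argument of \citet{BCG}. The proof of Proposition \ref{prop2} follows the logic of the van Trees inequality \citep{GL}, applied to a random matrix prior that is reweighted along finitely many traces.

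Section \ref{est} presents the model and the estimator, and Section \ref{bound} gives the lower bounds. Section \ref{fe} adds time fixed effects, and Section \ref{con} concludes. The proofs are in the appendices.

Matrices and vectors are in boldface. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle\bB,\bC\rangle=\tr(\bB'\bC)$. The vector of ones is $\one$, the $i$th coordinate vector is $\ve_i$, $\dg(\bB)$ is the vector of diagonal entries of $\bB$, and $\Del_{\vw}$ is the diagonal matrix with diagonal $\vw$. Limits are taken as $n\to\infty$, and $T$ and all parameters may depend on $n$.

\section{IV Estimation of the Own Effect}\label{est}

For $t=1,\dots,T$, the $n$ outcomes satisfy
\begin{equation}\label{model}
\vy_t=\bA\vy_t+\beta\vx_t+\Lam\mathbf f_t+\vu_t .
\end{equation}
The matrix $\bA=[\alpha_{ij}]$ is unknown and has a zero diagonal, and $\vx_t$ collects the covariate of interest. The observed $p$-vector $\mathbf f_t$ has unrestricted coefficients $\Lam$. Taking $\mathbf f_t=1$ gives the model of \citet{JL} with one covariate and individual fixed effects.\footnote{Other covariates of all individuals can be placed in $\mathbf f_t$, in which case they may have arbitrary contextual effects. Only $x_{jt}$ must be excluded from the equations of individuals $i\ne j$. Some exclusion of this kind is needed; see \citet[Remark 3]{JL}.}

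Let $\bY$, $\bX$ and $\bF$ have columns $\vy_t$, $\vx_t$ and $\mathbf f_t$. Let $\bar\bX$ be the residual from projecting the rows of $\bX$ on those of $\bF$. Let $\bP$ be the projection onto the orthogonal complement of the rows of $\bX$ and $\bF$, which has rank $\nu=T-n-p$. Put
\[
\bM=\bI-\bA,\qquad \bPsi=(\bar\bX\bar\bX')^{-1},\qquad
\widehat\bPi=\bY\bar\bX'\bPsi,\qquad \widehat\Om=\bY\bP\bY'/\nu .
\]
Thus $\widehat\bPi$ is the least squares estimate of the reduced form $\bPi=\beta\bM^{-1}$.

Every diagonal entry of $\bPi^{-1}$ equals $1/\beta$. Correspondingly, $1/(\widehat\bPi^{-1})_{ii}$ is the IV estimate of $\beta$ from the equation of individual $i$, with the other covariates instrumenting the other outcomes. We pool these estimates through their harmonic mean $n/\tr(\widehat\bPi^{-1}\Del_\vw)$, where the nonrandom weights satisfy $\one'\vw=n$. The default is $\vw=\one$. The behavior of this mean is governed by
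\begin{equation}\label{qbv}
q=\frac{\tr(\bPsi\Sig)}{\beta^2},\qquad
b=\frac{\tr(\bPsi\bM\Del_\vw\Sig)}{\beta^2},\qquad
v=\frac{\tr(\bPsi\bM\Del_\vw\Sig\Del_\vw\bM')}{\beta^2},
\end{equation}
where $\Sig=\E(\vu_t\vu_t')$. The ratio $q$ does not depend on the network. For $q<1$, define
\begin{equation}\label{V}
V(\vw)=\frac{v}{1-q}+\frac{b^2}{(1-q)^2}.
\end{equation}

To correct the bias and obtain a standard error, let $\widehat\bB=\widehat\bPi^{-1}\widehat\Om(\widehat\bPi^{-1})'$ and
\[
\widehat q=\tr(\bPsi\widehat\bB),\qquad
\widehat b=\tr(\bPsi\widehat\bPi^{-1}\Del_\vw\widehat\bB),\qquad
\widehat v=\tr\big[\bPsi\widehat\bPi^{-1}\Del_\vw\widehat\bB\Del_\vw(\widehat\bPi^{-1})'\big].
\]
These plug-in quantities are themselves biased when $n$ is proportional to $T$. For example, $\widehat q$ estimates $q/(1-q)$. The following combinations account for this:
\begin{equation}\label{bhat}
\widehat\beta=\frac{n}{\tr(\widehat\bPi^{-1}\Del_\vw)-\widehat b/(1+\widehat q)},\qquad
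\widehat V=\widehat\beta^{\,2}\left[\frac{\widehat v}{1+\widehat q}-\frac{\widehat b^{\,2}}{(1+\widehat q)^2}\right].
\end{equation}
The Cauchy--Schwarz inequality gives $\widehat b^{\,2}\le\widehat q\,\widehat v$, so $\widehat V\geq0$. We use the following conditions, in which $\kappa$ is a fixed constant.

\begin{description}
\item[Assumption 1] $\vu_t=\Sig^{1/2}\vz_t$, where the $z_{it}$ are mutually independent with mean zero, variance one, and uniformly bounded moments of each order. The eigenvalues of $\Sig$ lie in $[1/\kappa,\kappa]$.
\item[Assumption 2] $\bX$ and $\bF$ are nonrandom, their $n+p$ rows are linearly independent, and $\nu\ge T/\kappa$. The eigenvalues of $T\bPsi$ lie in $[1/\kappa,\kappa]$.
\item[Assumption 3] $\bM$ is invertible, $\|\bA\|_F^2\le\kappa n$, $\|\bA\|=o(\sqrt n)$, and $1/\kappa\le|\beta|\le\kappa$.
\end{description}

Assumption 1 permits the correlated effects of \citet{Manski}. Assumption 2 amounts to conditioning on strictly exogenous regressors. Assumption 3 allows every link to be present, with either sign. Its norm conditions hold, for example, if the absolute row sums of $\bA$ are bounded and its absolute column sums are $o(n)$. Under the three assumptions, $q$ is of exact order $n/T$.

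\begin{proposition}\label{prop1}
Let Assumptions 1--3 hold, let $\max_i|w_i|$ be bounded, and let $q\le\bar q$ for a constant $\bar q<1$. Then $V(\vw)$ is of exact order $n/T$, $\widehat V/V(\vw)\overset{p}{\to}1$, and
\[
\frac{n(\widehat\beta-\beta)}{\widehat\beta\,\widehat V^{1/2}}\overset{d}{\to}N(0,1).
\]
In particular, $\widehat\beta-\beta=O_p(1/\sqrt{nT})$.
\end{proposition}

The proposition holds along arbitrary parameter sequences, so no link has to be distinguishable from zero. The ratio $n/T$ may tend to zero or stay bounded away from it.

\begin{remark}[Source of the variance]
The proof writes $\beta\tr(\widehat\bPi^{-1}\Del_\vw)-n$ as a power series in the reduced-form estimation error. The terms are asymptotically independent, and the term of degree $k$ has variance $q^{k-1}v+(k-1)q^{k-2}b^2$. The delta method keeps only $k=1$ and gives $v$. When $n$ is proportional to $T$, all degrees contribute, and their sum is (\ref{V}). $\blacksquare$
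\end{remark}

\section{The Threshold and the Efficiency Bound}\label{bound}

The divergence of (\ref{V}) at $q=1$ might appear to be a defect of inverting $\widehat\bPi$ that regularization could remove. We now show that it applies to every estimator.

Fix a sequence of central parameters $(\beta_0,\bA_0,\Sig_0)$. For $\delta>0$, let $\mathcal P_\delta$ be the set of models (\ref{model}) with the given regressors, i.i.d.\ $N(\mathbf 0,\Sig)$ error vectors, arbitrary $\Lam$, and
\[
|\beta-\beta_0|\le\delta,\qquad\|\bA-\bA_0\|\le\delta,\qquad\|\Sig-\Sig_0\|\le\delta .
\]
As before, $\bA$ has a zero diagonal and $\bI-\bA$ is invertible. Evaluate $q$ and $V(\vw)$ at the center. When $q<1$, let $\vw^*$ minimize $V(\vw)$ subject to $\one'\vw=n$. The infima below are over all estimators, including those that use knowledge of the center and of $\delta$.

\begin{proposition}\label{prop2}
Let Assumptions 1--3 hold at the center. Suppose that $\Sig_0$ is diagonal, that the singular values of $\bI-\bA_0$ lie in $[1/\kappa,\kappa]$, and that $q\to q_\infty>0$.

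(i) If $q_\infty\ge1$, then for every $\delta>0$ and $L<\infty$,
\[
\inf_{\widetilde\beta}\ \sup_{\mathcal P_\delta}\ \Pr\big(\sqrt{nT}\,|\widetilde\beta-\beta|>L\big)\to1 .
\]

(ii) If $q_\infty<1$ and $V(\vw^*)\to V_\infty$, then
\[
\lim_{\delta\to0}\ \lim_{L\to\infty}\ \liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{\mathcal P_\delta}\
\E\min\big\{n^2(\widetilde\beta/\beta-1)^2,L\big\}=V_\infty .
\]
The estimator (\ref{bhat}) with $\vw=\vw^*$ attains this value, also with $\limsup$ in place of $\liminf$.
\end{proposition}

The weights $\vw^*$ depend on the center. In the following benchmark, equal weights are efficient at $\bA_0=\mathbf 0$, and the threshold takes a simple form.

\begin{corollary}
Let the $x_{it}$ be i.i.d.\ $N(0,\sigma_x^2)$, let $\mathbf f_t=1$, and let $n/T\to\lambda\in(0,\infty)$. Fix $\beta_0\neq0$ and $\Sig_0=\sigma^2\bI$, let Assumption 1 hold given the regressors, and put $R^2=\beta_0^2\sigma_x^2/(\beta_0^2\sigma_x^2+\sigma^2)$. The following hold conditionally on almost every realization of the regressors.

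(i) If $\lambda<R^2$, Proposition \ref{prop1} applies at $(\beta_0,\bA,\Sig_0)$ for every network satisfying Assumption 3. At $\bA=\mathbf 0$, equal weights attain the bound in Proposition \ref{prop2}(ii), and
\begin{equation}\label{price}
\sqrt{nT}(\widehat\beta-\beta_0)\overset{d}{\to}
N\left(0,\ \frac{\sigma^2}{\sigma_x^2}\cdot\frac{1-\lambda}{(1-\lambda/R^2)^2}\right).
\end{equation}

(ii) If $\lambda\ge R^2$, the conclusion of Proposition \ref{prop2}(i) holds around every network allowed there, including $\bA_0=\mathbf 0$.
\end{corollary}

The first factor of the variance in (\ref{price}) is the variance of least squares when peer effects are known to be absent. Table \ref{tab} evaluates the second. The simulations of \citet{JL} use $R^2=0.5$. At that value, their test needs $T>n$, while estimation at the full rate in the sense of Proposition \ref{prop2} needs $T/n$ to exceed two in the limit.

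\begin{table}[h]
\centering
\caption{Limiting Variance Relative to Least Squares at $\bA=\mathbf 0$}\label{tab}
\begin{tabular}{c|cccccc}\hline\hline
$R^2$ & $\lambda=0.05$ & $0.1$ & $0.2$ & $0.3$ & $0.4$ & $0.6$\\ \hline
0.25 & 1.48 & 2.50 & 20.00 & $\infty$ & $\infty$ & $\infty$\\
0.50 & 1.17 & 1.41 & 2.22 & 4.38 & 15.00 & $\infty$\\
0.80 & 1.08 & 1.18 & 1.42 & 1.79 & 2.40 & 6.40\\ \hline\hline
\end{tabular}

\smallskip
{\small Note: Entries are computed from (\ref{price}). The symbol $\infty$ marks cases with $\lambda\ge R^2$.}
\end{table}

\begin{remark}[Correlated errors]\label{sph}
The neighborhood $\mathcal P_\delta$ contains models with slightly correlated errors. This cannot be dispensed with, because exactly spherical errors make $\widehat\Om$ informative about the network. Suppose that the errors are Gaussian, $\Sig=\sigma^2\bI$, $T=O(n)$ and $\nu\ge(1+1/\kappa)n$. Put $\bK=(\nu-n-1)(\nu\widehat\Om)^{-1}=\bM'\bK_0\bM/\sigma^2$. The matrix $\bK_0$ is inverse Wishart with mean $\bI$ and is independent of $\widehat\bPi$. Its covariance formula gives $\mathrm{Var}[\tr(\bK_0\bB)]=O(\|\bB\|_F^2/n)$ for fixed $\bB$. The rows of $\bM\widehat\bPi-\beta\bI$ are independent $N(\mathbf 0,\sigma^2\bPsi)$ vectors, so
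\begin{align*}
\sigma^2\tr(\widehat\bPi'\bK\widehat\bPi)&=\|\bM\widehat\bPi\|_F^2+O_p(1)=n\beta^2+n\sigma^2\tr\bPsi+O_p(1),\\
\sigma^2\tr(\widehat\bPi'\bK)&=\langle\bM\widehat\bPi,\bM\rangle+O_p(1)=n\beta+O_p(1).
\end{align*}
Hence $[\tr(\widehat\bPi'\bK\widehat\bPi)-n\tr\bPsi]/\tr(\widehat\bPi'\bK)=\beta+O_p(1/n)$, whatever the value of $q$. Proposition \ref{prop2} shows that, for $q_\infty\ge1$, no such gain survives an arbitrarily small fixed allowance for correlated effects. $\blacksquare$
\end{remark}

\begin{remark}[Conditioning on the regressors]
The least favorable networks in the proof depend on $\bPsi$. The bounds therefore apply to procedures that are valid given the regressors. They do not exclude gains in unconditional risk from a model for the distribution of $\bX$. $\blacksquare$
\end{remark}

\section{Estimation in the Presence of Time Fixed Effects}\label{fe}

Add unrestricted time effects $\eta_t\one$ to the right side of (\ref{model}). Suppose that the network has a common unknown row sum, $\bA\one=\rho\one$, as it does under row normalization. Let the columns of the $n\times(n-1)$ matrix $\bQ$ be an orthonormal basis of the complement of $\one$. Since $\bQ'\bA=\bQ'\bA\bQ\bQ'$,
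\begin{equation}\label{trans}
\bQ'\vy_t=(\bQ'\bA\bQ)\bQ'\vy_t+\beta\bQ'\vx_t+\bQ'\Lam\mathbf f_t+\bQ'\vu_t .
\end{equation}
The transformed network has trace $-\rho$, which changes the estimand to
\[
\beta^*=\frac{\beta}{1+\rho/(n-1)} .
\]

\begin{proposition}\label{prop3}
Let Assumptions 1 and 3 hold with $\bA\one=\rho\one$. Suppose that Assumption 2 and $q\le\bar q<1$ hold for the $(n-1)$-dimensional system (\ref{trans}). Compute (\ref{bhat}) from that system with equal weights and with $n-1$ in place of $n$. Then $\widehat\beta-\beta^*=O_p(1/\sqrt{nT})$ and
$(n-1)(\widehat\beta-\beta^*)/(\widehat\beta\,\widehat V^{1/2})\overset{d}{\to}N(0,1)$.
\end{proposition}

The change of estimand reflects a failure of identification. In the linear-in-means network, the conditional mean of the transformed outcomes depends on $(\beta,\rho)$ only through $\beta^*$ \citep[Remark 5]{JL}. Given a prior range for $\rho$, a confidence set for $\beta$ is obtained by multiplying the interval for $\beta^*$ by $1+\rho/(n-1)$ and taking the union over that range. A bounded range adds $O_p(1/n)$ to the width.

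\section{Conclusion}\label{con}

The model with a separate peer effect for every pair has so far been used, in large networks without sparsity, as an alternative hypothesis. Under the conditions above, its own effect can also be estimated at the rate $\sqrt{nT}$ when $q$ is below one. For procedures that condition on the regressors and tolerate correlated errors, that threshold is sharp, and the minimum of (\ref{V}) is the efficiency bound.

Several questions remain. We do not determine the optimal rate above the threshold, and we make no claim about the coverage of our interval there. The lower bounds are proved without time effects. Finally, the results are asymptotic, and the accuracy of the approximation near $q=1$ has not been studied.

\appendix
\numberwithin{equation}{section}

\section{Proofs for the Estimator}

Call a sequence of deterministic matrices \emph{flat} if $\|\bB\|_F=O(1)$ and $\|\bB\|\to0$. Consider finitely many random matrices of the same size. Suppose that the vectors formed by their $(i,t)$ entries are independent across $(i,t)$, with mean zero, uniformly bounded moments of each order, and a common covariance matrix. If $\bZ$ is one of these matrices and the $\bB_j$ are deterministic, we call
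\[
\bB_0\bZ\bB_1\cdots\bZ\bB_k\quad(k\ge0)\qquad\text{and}\qquad\tr(\bZ\bB_1\cdots\bZ\bB_k)\quad(k\ge1)
\]
a \emph{chain} and a \emph{cycle} of length $k$. For two such expressions, $c$ denotes the covariance between corresponding entries of the random matrices they use. For a single expression, $c$ is the variance.

\begin{lemma}\label{wick}
Suppose that all deterministic factors are flat.

(a) Two chains of lengths $k$ and $l$, with factors $\bB_j$ and $\widetilde\bB_j$, have inner product
$1\{k=l\}\,c^k\prod_{j=0}^k\langle\bB_j,\widetilde\bB_j\rangle+o(1)$ in mean square.

(b) The joint moments of finitely many cycles differ by $o(1)$ from those of Gaussian variables with means and covariances
\[
1\{k\text{ even}\}\,c^{k/2}\prod_{j=1}^{k/2}\langle\bB_j,\bB_{j+k/2}\rangle
\qquad\text{and}\qquad
1\{k=l\}\,c^k\sum_{r=0}^{k-1}\prod_{j=1}^k\langle\bB_j,\widetilde\bB_{j+r}\rangle,
\]
where subscripts are read modulo $k$.
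\end{lemma}

\begin{proof}
Expand the expectation of a product of cycles and inner products by the moment--cumulant formula. A cumulant vanishes unless all its entries have the same position $(i,t)$. The result is a sum over partitions of the random factors into blocks of size at least two. Each block carries a bounded weight and two freely summed indices. Each inner product carries two further, outer indices.

Regard the indices as vertices and each deterministic factor as an edge from its row index to its column index. This graph is bipartite, and every degree is at least two. Take absolute values and sum first over the row indices of the edges. H\"older's inequality bounds the result by a product of column norms. Summing next over a column index of degree $d$ gives $O(\max\|\bB\|^{d-2})$. Thus partitions with a block of size three or more contribute $o(1)$.

For a pairing, the weights are the constants $c$, and the graph is a union of even loops. The sum factors into one trace for each loop, and a loop with $2j$ edges gives $O(\max\|\bB\|^{2j-2})$. Only pairings whose loops all have two edges remain, and each such loop gives an inner product. In these pairings, whenever two random factors are paired, their right neighbors are paired as well, unless both chains end at the same outer index. The same holds on the left.

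In an inner product of chains, the left outer index starts this process. It forces $k=l$ and pairs the factors position by position. This determines the first two moments and proves (a). A cycle must be paired either with another cycle of the same length by a rotation, or with itself by a half turn. Summing over these choices gives the moment formula for the Gaussian variables in (b).
\end{proof}

The next lemma adapts the proof of Theorem 1.2 of \citet{BCG}, whose orthogonal expansion of the determinant comes from \citet{BZ}.

\begin{lemma}\label{tail}
Let $\bZ=[z_{it}]$ be as in Assumption 1. Let $\bC$ and $\bD$ be flat $T\times n$ matrices with $\|\bC\|_F^2=\bar q<1$. There is $r>1$ such that, with probability tending to one, $\bI-z\bZ\bC$ is invertible for all complex $|z|\le r$. Moreover,
\[
\tr[(\bI-z\bZ\bC)^{-1}\bZ\bD],\qquad\bC(\bI-z\bZ\bC)^{-1},\qquad(\bI-z\bC\bZ)^{-1}\bD(\bI-z\bZ\bC)^{-1}
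\]
are $O_p(1)$ in Frobenius norm, uniformly over $|z|\le r$.
\end{lemma}

\begin{proof}
For a complex $T\times n$ matrix $\bB$, the Cauchy--Binet formula gives
\[
f(\bB)\equiv\det(\bI-\bZ\bB)=\sum_{k\ge0}(-1)^k\sum_{|I|=|J|=k}\det\bZ_{IJ}\det\bB_{JI}.
\]
The minors of $\bZ$ are orthogonal, and those of order $k$ have second moment $k!$. The part of degree $k$ therefore has second moment $k!\sum|\det\bB_{JI}|^2\le\|\bB\|_F^{2k}$. The inequality holds because the sum is the $k$th elementary symmetric function of the squared singular values.

Up to sign and transposition, the gradient of $f$ in $\bZ$ is $g(\bB)=\bB\,\mathrm{adj}(\bI-\bZ\bB)$. Since $f$ is multilinear in independent standardized entries,
\[
\E|f(\bB)|^2\le\sum_k\|\bB\|_F^{2k},\qquad \E\|g(\bB)\|_F^2\le\sum_kk\|\bB\|_F^{2k}.
\]
Take $\bB=z(\bC+s\bD)$. Choose $1<r<r_1<r_2$ and $s_0>0$ so that $\|\bB\|_F$ is bounded by a constant below one for $|z|\le r_2$ and $|s|\le s_0$. By Cauchy's formula, $f$, $g$ and their $s$-derivatives at $s=0$ are $O_p(1)$ uniformly over $|z|\le r_1$.

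By Montel's theorem, the functions $f_n(z)=f(z\bC)$ are tight among analytic functions on $|z|<r_1$. Near zero, $\log f_n(z)=-\sum_kz^k\tr[(\bZ\bC)^k]/k$, and each coefficient of this series is a fixed polynomial in the coefficients of $f_n$. By Lemma \ref{wick}(b), any subsequential limit in law equals $\exp(-\sum_kz^k\tau_k/k)$ near zero, where $\tau_k$ is normal with mean in $[0,\bar q^{k/2}]$ and variance $k\bar q^k$. This series converges almost surely for $|z|<\bar q^{-1/2}$, so the limit has no zero in $|z|<r_1$. Hence $\sup_{|z|\le r}1/|f_n(z)|=O_p(1)$.

The three expressions in the lemma, multiplied by $z$, equal $-\partial_sf/f$, $g/f$ and $\partial_s(g/f)$ at $s=0$. They are therefore $O_p(1)$ on $|z|=r$, and inside that circle by the maximum principle.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop1}}]
Let $\bH=\bar\bX'\bPsi$, $\bS=-\Sig^{1/2}/\beta$, $\bC=\bH\bS$ and $\bD=\bH\bM\Del_\vw\bS$. As $\bH'\bH=\bPsi$,
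\[
q=\|\bC\|_F^2,\qquad b=\langle\bC,\bD\rangle,\qquad v=\|\bD\|_F^2 .
\]
We have $n\le\|\vw\|^2\le\|\bM\Del_\vw\|_F^2=O(n)$ and $b^2\le qv$. Thus $q$, $v$ and $V(\vw)$ are of exact order $n/T$. Put $\theta=(q/\bar q)^{1/2}\le1$. Then $\bC^\circ=\bC/\theta$ and $\bD^\circ=\bD/\theta$ satisfy the conditions of Lemma \ref{tail}. It suffices to argue along subsequences on which $\theta$, $b/\theta^2$ and $v/\theta^2$ converge.

Since $\bX\bH=\bI$ and $\bF\bH=\mathbf 0$, we have $\bM\widehat\bPi=\beta(\bI-\bS\bZ\bH)$. The last factor has the same determinant as $\bI-\bZ\bC$. With probability tending to one it is invertible, and $\beta\widehat\bPi^{-1}=(\bI-\bS\bZ\bH)^{-1}\bM$. Using $\tr(\bM\Del_\vw)=n$,
\[
\beta\tr(\widehat\bPi^{-1}\Del_\vw)-n=\tr[(\bI-\bZ\bC)^{-1}\bZ\bD]
=\theta\sum_{k\ge1}\theta^{k-1}\tr[(\bZ\bC^\circ)^{k-1}\bZ\bD^\circ].
\]
By Lemma \ref{tail} and Cauchy's estimates, the $k$th trace is $O_p(1)r^{-k}$ uniformly in $k$. We may therefore truncate the series and apply Lemma \ref{wick}(b). On the original scale, the Gaussian approximation to term $k$ has mean $1\{k\text{ even}\}q^{k/2-1}b$ and variance $q^{k-1}v+(k-1)q^{k-2}b^2$. Different terms are asymptotically independent. Summing gives
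\begin{equation}\label{clt}
V(\vw)^{-1/2}\Big[\beta\tr(\widehat\bPi^{-1}\Del_\vw)-n-\frac{b}{1-q}\Big]\overset{d}{\to}N(0,1).
\end{equation}

Next put $\bR=\bP/\sqrt\nu$, which is flat with $\|\bR\|_F=1$, and
\[
\widehat\bC=\bC(\bI-\bZ\bC)^{-1}\bZ\bR,\qquad
\widehat\bD=(\bI-\bC\bZ)^{-1}\bD(\bI-\bZ\bC)^{-1}\bZ\bR .
\]
Because $\widehat\bPi^{-1}\bY\bR=-\bS(\bI-\bZ\bC)^{-1}\bZ\bR$, we have
\[
\widehat q=\|\widehat\bC\|_F^2,\qquad\beta\widehat b=\langle\widehat\bC,\widehat\bD\rangle,\qquad\beta^2\widehat v=\|\widehat\bD\|_F^2 .
\]
A matrix with independent centered entries and bounded fourth moments satisfies $\E\|\bZ\|=O(\sqrt n+\sqrt T)$ \citep{Latala}. Hence $\|\bZ\bR\|=O_p(1)$, and Lemma \ref{tail} again permits truncation of the series for $\widehat\bC/\theta$ and $\widehat\bD/\theta$, now in Frobenius norm. For each $k\ge0$, the first series contains one chain of length $k+1$. The second contains $k+1$ such chains, one for each position of $\bD$. Lemma \ref{wick}(a) gives, with errors $o_p(\theta^2)$,
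\begin{gather*}
\widehat q\approx\sum_{k\ge0}q^{k+1}=\frac q{1-q},\qquad
\beta\widehat b\approx\sum_{k\ge0}(k+1)q^kb=\frac b{(1-q)^2},\\
\beta^2\widehat v\approx\sum_{k\ge0}(k+1)(q^kv+kq^{k-1}b^2)=\frac v{(1-q)^2}+\frac{2b^2}{(1-q)^3}.
\end{gather*}
Consequently $\beta\widehat b/(1+\widehat q)=b/(1-q)+o_p(\theta^2)$ and $(\beta/\widehat\beta)^2\widehat V=V(\vw)+o_p(\theta^2)$. By (\ref{clt}), $n(\beta/\widehat\beta-1)/V(\vw)^{1/2}$ is asymptotically standard normal. This implies $\widehat\beta/\beta\overset{p}{\to}1$, and the claims follow.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop3}}]
The matrix $\bM^*=\bQ'\bM\bQ$ is invertible, because $\bM$ is block triangular in the basis $(\one/\sqrt n,\bQ)$. Its trace is $n-1+\rho$, where $|\rho|\le\|\bA\|=o(\sqrt n)$. Thus $\|\bM^*\|_F^2$ is of exact order $n$, and $\|\bM^*\|=o(\sqrt n)$. Repeat the preceding proof with $\bM^*$, equal weights and $\bS=-\bQ'\Sig^{1/2}/\beta$. That proof uses the eigenvalue bounds for $\bS\bS'$ but does not require $\bS$ to be square. The only change is that the centering constant $n$ in (\ref{clt}) becomes $\tr\bM^*=(n-1)\beta/\beta^*$. Since $\beta^*/\beta\to1$, the result follows.
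\end{proof}

\begin{proof}[\textbf{Proof of Corollary}]
First let $\lambda<1$. The matrix $\bPsi^{-1}/\sigma_x^2$ is Wishart with $T-1$ degrees of freedom. The square roots of its eigenvalues lie within $\sqrt n+x$ of $\sqrt{T-1}$ with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{DS}. Also, $1/(\sigma_x^2\Psi_{ii})\sim\chi^2_{T-n}$. By the Borel--Cantelli lemma, almost surely Assumption 2 holds for large $n$ and $\max_i|(T-n)\sigma_x^2\Psi_{ii}-1|\to0$. Hence
\[
q_\infty=\frac{\lambda(1-R^2)}{(1-\lambda)R^2},\qquad 1-q_\infty=\frac{1-\lambda/R^2}{1-\lambda},
\]
and Propositions \ref{prop1} and \ref{prop2} apply on the respective sides of $\lambda=R^2$.

At $\bA=\mathbf 0$, bounded weights give $b=q+o(1)$ and $v=q\|\vw\|^2/n+o(1)$. We have $\|\vw\|^2\ge n$, and $\vw^*$ is bounded by Appendix \ref{lower}. Equal weights are therefore asymptotically optimal, with $V(\one)=q/(1-q)^2$. Multiplying by $\beta_0^2/\lambda$ gives (\ref{price}).

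If $\lambda\ge1$, append independent periods until the limiting ratio lies in $(R^2,1)$. An estimator for the shorter panel is also one for the longer panel, and $\sqrt{nT}$ changes only by a bounded factor. This proves (ii) in the remaining case.
\end{proof}

\section{Proof of Proposition \ref{prop2}}\label{lower}

We put a prior on the reduced form by perturbing it with a Gaussian matrix. A correction in $n$ directions then makes each draw a model of the form (\ref{model}), with a common $\beta$ and a zero diagonal. Finally, we reweight the prior so that finitely many traces of the perturbation are widely dispersed.

We use two facts about a standard Gaussian vector $\vz$. The first is the Poincar\'e inequality $\mathrm{Var}f(\vz)\le\E\|\nabla f(\vz)\|^2$. The second is the covariance identity \citep[see][]{HP}
\begin{equation}\label{cov}
\mathrm{Cov}(f(\vz),g(\vz))=\int_0^1\E\big\langle\nabla f(\varrho\vz+\sqrt{1-\varrho^2}\,\widetilde\vz),\nabla g(\vz)\big\rangle\,d\varrho .
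\end{equation}
Here $\widetilde\vz$ is an independent copy of $\vz$, and $f$ and $g$ are locally Lipschitz with square-integrable gradients.

\medskip\noindent\textbf{Step 1: Notation.}
Since $q_\infty>0$, $T$ is of exact order $n$. In this appendix let
\[
\bM=\bI-\bA_0,\quad\bH=\bPsi^{1/2},\quad\bS=\Sig_0^{1/2}/\beta_0,\quad\bC=\bH\bS,\quad\bD=\bH\bM\bS .
\]
These matrices are $n\times n$, and all singular values of $\bC$ and $\bD$ are of exact order $n^{-1/2}$. Let $\Gam_1$ be the diagonal part of $\bD'\bD$, let $\vg=\dg(\bC'\bD)$, and put
\[
\Gam_k=q^{k-1}\Gam_1+(k-1)q^{k-2}\vg\vg' .
\]
The diagonal entries of $\Gam_1$ are of exact order $1/n$, and the entries of $\vg$ are $O(1/n)$. Since $\bS$ is diagonal, $v=\vw'\Gam_1\vw$ and $b=\vg'\vw$. Thus $V(\vw)=\sum_{k\ge1}\vw'\Gam_k\vw$ when $q<1$.

Fix an integer $K\ge2$. From now on, $\vw$ minimizes $\sum_{k\le K}\vw'\Gam_k\vw$ subject to $\one'\vw=n$. Write $V_k=\vw'\Gam_k\vw$ and $\bar V=\sum_{k\le K}V_k$. The first-order condition is
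\begin{equation}\label{foc}
\sum_{k=1}^K\Gam_k\vw=\bar V\one/n .
\end{equation}
The matrix on the left has the form $c_1\Gam_1+c_2\vg\vg'$, with bounded $c_1\ge1$ and $c_2\ge0$. Comparison with equal weights gives $c_2(\vg'\vw)^2\le\bar V=O(1)$. Equation (\ref{foc}) then shows that $\vw$ has bounded entries. The same argument applies to $\vw^*$ when $q_\infty<1$. As $\|\vw\|^2\ge n$,
\begin{equation}\label{Vk}
V_k\ge c_0q^{k-1}\quad\text{for a constant $c_0>0$ that does not depend on $K$.}
\end{equation}
It suffices to work along subsequences on which $V_1,\dots,V_K$ converge.

\medskip\noindent\textbf{Step 2: A family of admissible models.}
Hold the reduced-form error covariance at $\Om_0=\bM^{-1}\Sig_0(\bM^{-1})'$, and choose $\Lam$ so that $\E\bY=\bPi\bar\bX$. Write $\bPi=\beta_0\bM^{-1}(\bI-\bS\Th\bH)$. Then $\widehat\bPi$ is sufficient for $\Th$, and it is equivalent to $\Th+\bZ$ for a standard Gaussian $n\times n$ matrix $\bZ$. We may restrict attention to estimators based on this statistic, allowing independent randomization.

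Because $\bS$ is diagonal, $\beta_0\dg(\bPi^{-1})=\one+\Phi(\Th)$, where
\[
\Phi(\Th)=\dg[(\bI-\Th\bC)^{-1}\Th\bD],\qquad
d\Phi_{\Th}[\bN]=\dg[(\bI-\Th\bC)^{-1}\bN(\bI-\bC\Th)^{-1}\bD].
\]
The second expression is the derivative in the direction $\bN$. If
\begin{equation}\label{constraint}
\Phi(\Th)=h\one/n
\end{equation}
for a scalar $h$, then $\bPi$ is the reduced form of (\ref{model}) with
\begin{equation}\label{par}
\beta=\frac{\beta_0}{1+h/n},\qquad\bA=\bI-\beta\bPi^{-1},\qquad\Sig=(\bI-\bA)\Om_0(\bI-\bA)',
\end{equation}
and $\bA$ has a zero diagonal.

Fix a small $\varepsilon>0$. For $\|\bG\|\le5\varepsilon\sqrt n$ and $h$ in a fixed bounded set, we solve (\ref{constraint}) with $\Th=\bG+\Del_\va\bD'$. Consider the map
\[
\mathcal T(\va)=\va-\Gam_1^{-1}[\Phi(\bG+\Del_\va\bD')-h\one/n]\qquad\text{on }\ \|\va\|_\infty\le n\sqrt\varepsilon .
\]
On this set $\|\Th\|\|\bC\|=O(\sqrt\varepsilon)$, with a constant depending only on $\kappa$ and $q_\infty$. The derivative of $\mathcal T$ in the direction $\vu$ is
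\[
\Gam_1^{-1}\dg\big[\Del_\vu\bD'\bD-(\bI-\Th\bC)^{-1}\Del_\vu\bD'(\bI-\bC\Th)^{-1}\bD\big].
\]
The matrix in brackets has spectral norm $O(\sqrt\varepsilon)\|\vu\|_\infty/n$ and Frobenius norm $O(\sqrt\varepsilon)\|\vu\|/n$. For small $\varepsilon$, $\mathcal T$ thus has Lipschitz constant at most $1/2$ in both the maximum and the Euclidean norm. Also, $\|\mathcal T(\mathbf 0)\|_\infty=O(\varepsilon n+|h|)\le n\sqrt\varepsilon/4$ for large $n$. There is a unique fixed point $\va(\bG,h)$. It is interior, it is smooth by the implicit function theorem, and it satisfies $\|\va\|\le2\|\mathcal T(\mathbf 0)\|$. Hence
\begin{equation}\label{close}
\|\Th-\bG\|_F=O(\sqrt n)\,\|\Phi(\bG)-h\one/n\| .
\end{equation}
The parameters (\ref{par}) are within $O(\sqrt\varepsilon)+o(1)$ of the center. We fix $\varepsilon$ small enough that they belong to $\mathcal P_\delta$ for large $n$ and that $\|\Th\|\|\bC\|\le1/2$ throughout the domain of $\mathcal T$.

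Now let $\bG$ have i.i.d.\ $N(0,\varepsilon^2)$ entries. The correction $\Th-\bG$ lies in the span of the orthonormal matrices $\ve_i(\bD\ve_i)'/\|\bD\ve_i\|$. The coordinates of $\Th$ in that span form the vector
\[
\vm(\bG,h)=\Gam_1^{-1/2}\dg(\Th\bD)=\Gam_1^{-1/2}\dg(\bG\bD)+\Gam_1^{1/2}\va .
\]
On the orthogonal complement, $\Th$ agrees with $\bG$. An observation distributed as $\Th+\bZ$ can therefore be constructed from
\begin{equation}\label{data}
\bO=\bG+\bZ\qquad\text{and}\qquad\vm(\bG,h)+\vz,
\end{equation}
where $\vz\sim N(\mathbf 0,\bI_n)$ is independent of $(\bG,\bZ)$. It is enough to bound the risk of estimators that observe (\ref{data}).

\medskip\noindent\textbf{Step 3: Derivatives of the correction.}
Statements in this step are made on the event $\|\bG\|\le4\varepsilon\sqrt n$. Let $\widetilde\bG$ be such that the pairs $(G_{ij},\widetilde G_{ij})$ are i.i.d.\ centered Gaussian, with bounded variances and covariance $c$. For a deterministic vector $\vu$ with bounded entries, let $\bN_k$ be the gradient of $\tr[(\widetilde\bG\bC)^{k-1}\widetilde\bG\bD\Del_\vu]$ in $\widetilde\bG$. Then
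\[
\bN_k'=\sum_{i+j=k-1}(\bC\widetilde\bG)^i\bD\Del_\vu(\widetilde\bG\bC)^j,\qquad\|\bN_k\|=O_p(n^{-1/2}).
\]
We claim that
\begin{equation}\label{claim}
d\Phi_{\Th}[\bN_k]=kc^{k-1}\Gam_k\vu+o_p(n^{-1/2}),\qquad
\dg(\bN_k\bD)=o_p(n^{-1/2})\ \text{ if }k\ge2,
\end{equation}
with errors measured in Euclidean norm.

First replace $\Th$ by $\bG$ and expand both inverses. The $l$th entry of the term with powers $(r,r')$ is
\begin{equation}\label{entry}
\ve_l'(\bG\bC)^r\bN_k(\bC\bG)^{r'}\bD\ve_l=\big\langle\bN_k',(\bC\bG)^{r'}\bD\ve_l\ve_l'(\bG\bC)^r\big\rangle .
\end{equation}
Each product here has two more deterministic factors of norm $O(n^{-1/2})$ than it has Gaussian factors. Its gradient in one Gaussian factor has rank one. Since $\|\bG\|/\sqrt n$ and $\|\widetilde\bG\|/\sqrt n$ have bounded moments, the Poincar\'e inequality bounds the variance of (\ref{entry}) by $O(n^{-3})$.

The mean of (\ref{entry}) is a sum over pairings, as in Lemma \ref{wick}. A loop with $2j$ edges contributes $O(n^{-j})$ if it contains $\ve_l\ve_l'$, and $O(n^{1-j})$ otherwise. Up to $O(n^{-2})$, only the position-by-position pairing remains, and it requires $r+r'=k-1$. These bounds are uniform in $l$. Among the $k^2$ choices of $(i,r')$, there are $k$ with $i=r'$, each giving $c^{k-1}q^{k-1}(\Gam_1\vu)_l$. Each of the others gives $c^{k-1}q^{k-2}(\vg'\vu)g_l$. The total is $kc^{k-1}(\Gam_k\vu)_l$.

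The vector with entries (\ref{entry}) has norm $O(2^{-r-r'}\|\bN_k\|)$, so the expansion may be summed. This proves the first part of (\ref{claim}) at $\bG$. The case $r=r'=0$ proves the second part.

The same arguments show that $\ve_l'(\bG\bC)^r\bG\bD\ve_l$ has mean and variance $O(1/n)$. Summing over $r$ gives $\|\Phi(\bG)\|=o_p(\sqrt n)$, and (\ref{close}) gives $\|\Th-\bG\|_F=o_p(n)$. By the resolvent identity,
\[
\|d\Phi_\Th[\bN]-d\Phi_\bG[\bN]\|=O(n^{-1})\|\Th-\bG\|_F\|\bN\|=o_p(1)\|\bN\| .
\]
This completes the proof of (\ref{claim}).

Let $\mathcal J\vu=d\Phi_\Th[\Del_\vu\bD']$. Step 2 gives $\|\bI-\Gam_1^{-1}\mathcal J\|\le1/2$, so $\|\mathcal J^{-1}\|=O(n)$. By (\ref{claim}) with $k=1$, $\mathcal J^{-1}\Gam_1\vu=\vu+o_p(\sqrt n)$ for every deterministic $\vu$ with bounded entries. Differentiating (\ref{constraint}) gives $\partial_h\va=\mathcal J^{-1}\one/n$ and $\partial_\bN\va=-\mathcal J^{-1}d\Phi_\Th[\bN]$, where $\partial_\bN$ is the derivative in $\bG$ in the direction $\bN$. The vectors $\Gam_1^{-1}\one/n$ and $\Gam_1^{-1}\Gam_k\vw$ have bounded entries. Taking $\vu=\vw$ in $\bN_k$, we conclude that for $k\ge2$,
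\begin{equation}\label{dm}
\partial_h\vm=\Gam_1^{-1/2}\one/n+o_p(1),\qquad
\partial_{\bN_k}\vm=-kc^{k-1}\Gam_1^{-1/2}\Gam_k\vw+o_p(1).
\end{equation}
On the stated event, the remainders are bounded by a polynomial in $\|\widetilde\bG\|/\sqrt n$, uniformly over bounded $h$ and $c$. They therefore vanish in mean square, also after integration over bounded ranges of $h$ and $c$.

\medskip\noindent\textbf{Step 4: The prior.}
For $k=2,\dots,K$, let $\tau_k(\bG)=\tr[(\bG\bC)^{k-1}\bG\bD\Del_\vw]$ and
\[
\xi_k=\tau_k(\bG)-\E\tau_k(\bG),\qquad\zeta_k=\tau_k(\bO)-\E\tau_k(\bO).
\]
By Lemma \ref{wick}(b), the variables $\xi_k$ and $\zeta_k-\xi_k$ are asymptotically independent normals, and all their moments converge. Their variances are $\varepsilon^{2k}V_k+o(1)$ and $\ell_kV_k+o(1)$, where $\ell_k=(1+\varepsilon^2)^k-\varepsilon^{2k}\ge1$.

Put $s=\varepsilon^2/(1+\varepsilon^2)$. Given $\bO$, the matrix $\bG$ has mean $s\bO$ and independent Gaussian entries of variance $s$. Two conditionally independent copies of $\bG$ have unconditional entrywise covariance $s\varepsilon^2$. Lemma \ref{wick}(b) thus gives $\E[\E(\xi_k|\bO)^2]=(s\varepsilon^2)^kV_k+o(1)$, and
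\begin{equation}\label{post}
\E[\E(\xi_k|\bO)-s^k\zeta_k]^2=V_k\big[(s\varepsilon^2)^k-2s^k\varepsilon^{2k}+s^{2k}(1+\varepsilon^2)^k\big]+o(1)=o(1).
\end{equation}

Let $\phi$ be the limiting density of $\bxi=(\xi_2,\dots,\xi_K)$, which is nondegenerate by (\ref{Vk}). Let $\psi(h,\bxi)$ be a smooth, compactly supported function on $\mathbb R^K$ with $\int\psi^2=1$, and put $\omega=\psi^2/\phi$. Let $\chi$ be a smooth function of $\|\bG\|/(\varepsilon\sqrt n)$ with values in $[0,1]$, equal to one on $[0,3]$ and zero on $[4,\infty)$. Define
\[
\widetilde\E[\,\cdot\,]=\int\E[\,\cdot\ \omega(h,\bxi)\chi]\,dh .
\]
Since $\Pr(\chi=1)\to1$, we have $\widetilde\E[1]\to1$. Up to this normalization, $\widetilde\E$ is the expectation under a prior on $(h,\bG)$ together with the data (\ref{data}). By Step 2, the prior is supported in $\mathcal P_\delta$ for large $n$.

\medskip\noindent\textbf{Step 5: An information inequality.}
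Let $\widehat h$ be any estimator based on (\ref{data}). Let $F=\varphi(\widehat h-h)$, where $\varphi$ is a fixed bounded function with a bounded continuous derivative. All remainders below are uniform over $\widehat h$.

After averaging over $\vz$, differentiating $F$ with respect to $\vm$ amounts to multiplying it by $\vz$. The integral of $\partial_h\E[F\omega\chi]$ over $h$ is zero, so (\ref{dm}) gives
\begin{equation}\label{I0}
\widetilde\E\varphi'(\widehat h-h)=\int\E\big[\chi F\{\partial_h\omega+\omega\,\vz'\Gam_1^{-1/2}\one/n\}\big]dh+o(1).
\end{equation}

Next apply (\ref{cov}), conditionally on $\bO$, to $\xi_k$ and the $\vz$-average of $F\omega\chi$. The interpolated matrix $\widetilde\bG$ has unconditional entrywise covariance $c_\varrho=s\varepsilon^2+s\varrho$ with $\bG$. With $\bN_k=\nabla\tau_k(\widetilde\bG)$, we obtain
\begin{multline*}
\E\big[\{\xi_k-\E(\xi_k|\bO)\}F\omega\chi\big]\\
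=s\int_0^1\E\Big[F\Big\{\chi\sum_{l=2}^K\frac{\partial\omega}{\partial\xi_l}\langle\bN_k,\nabla\tau_l(\bG)\rangle
+\chi\omega\,\vz'\partial_{\bN_k}\vm+\omega\langle\bN_k,\nabla\chi\rangle\Big\}\Big]d\varrho .
\end{multline*}
By Lemma \ref{wick}(a), the first inner product is $1\{k=l\}kc_\varrho^{k-1}V_k+o(1)$ in mean square. The second term is given by (\ref{dm}). The third is negligible because $\|\nabla\chi\|_F=O(n^{-1/2})$. Moreover,
\[
s\int_0^1kc_\varrho^{k-1}d\varrho=\varepsilon^{2k}(1-s^k)\equiv d_k .
\]
Using (\ref{post}) and integrating over $h$, we have for $k=2,\dots,K$,
\begin{equation}\label{Ik}
\int\E\Big[\chi F\Big\{V_k\frac{\partial\omega}{\partial\xi_k}-\omega\frac{\xi_k-s^k\zeta_k}{d_k}-\omega\,\vz'\Gam_1^{-1/2}\Gam_k\vw\Big\}\Big]dh=o(1).
\end{equation}

Multiply (\ref{I0}) by $\bar V$ and add the equations (\ref{Ik}). By (\ref{foc}), the terms in $\vz$ sum to $\omega\,\vz'\Gam_1^{1/2}\vw$. Differentiating the factor $1/\phi$ in $\omega$ contributes $\omega\xi_k/\varepsilon^{2k}+o(1)$ to the $k$th equation, and
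\[
\frac{\xi_k}{\varepsilon^{2k}}-\frac{\xi_k-s^k\zeta_k}{d_k}=\frac{\zeta_k-\xi_k}{\ell_k}.
\]
With $\mathcal D=\bar V\partial_h+\sum_{k=2}^KV_k\,\partial/\partial\xi_k$, the result is
\[
\bar V\,\widetilde\E\varphi'(\widehat h-h)=\widetilde\E[F\mathcal S]+o(1),\qquad
\mathcal S=\vz'\Gam_1^{1/2}\vw+\sum_{k=2}^K\frac{\zeta_k-\xi_k}{\ell_k}+\frac{2\mathcal D\psi}{\psi}.
\]
Apart from the last, the summands of $\mathcal S$ are centered and asymptotically independent of each other and of $\bxi$. Multiplying $\mathcal S$ by $\psi$ removes the denominator, so convergence of moments gives
\[
\widetilde\E\mathcal S^2\le V_1+\sum_{k=2}^K\frac{V_k}{\ell_k}+\mathcal I+o(1)\le\bar V+\mathcal I+o(1),
\qquad\mathcal I=4\int(\mathcal D\psi)^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{key}
\bar V\,\widetilde\E\varphi'(\widehat h-h)\le(\bar V+\mathcal I)^{1/2}\big[\widetilde\E\varphi(\widehat h-h)^2\big]^{1/2}+o(1).
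\end{equation}
For fixed $K$, dilating $\psi$ makes $\mathcal I$ as small as we wish.

\medskip\noindent\textbf{Step 6: Conclusion.}
Given an estimator $\widetilde\beta$, put $\widehat h=n(1-\widetilde\beta/\beta_0)$. By (\ref{par}),
\[
\widehat h-h=-n(\widetilde\beta-\beta)/\beta_0+O(1/n).
\]

For (i), the event $\sqrt{nT}|\widetilde\beta-\beta|\le L$ implies $|\widehat h-h|\le L'\equiv\kappa L+1$ for large $n$. Take $\varphi(x)=\tanh(x/L')$, whose derivative is positive and at least $0.4/L'$ on $[-L',L']$. Choose $\psi$ with $\mathcal I\le\bar V$. By (\ref{key}), the prior average of the probability of this event is at most $4L'/\sqrt{\bar V}+o(1)$. When $q_\infty\ge1$, (\ref{Vk}) gives $\liminf\bar V\ge c_0K$. Since $K$ is arbitrary, (i) follows.

For (ii), let $[-B,B]$ contain the support of $h$, and project $\widehat h$ onto this interval. The resulting squared error is at most $\min\{n^2(\widetilde\beta/\beta-1)^2,4B^2\}+o(1)$. Take $\varphi(x)=x$ on $[-2B,2B]$. By (\ref{key}), the prior average of the mean squared error is at least $\bar V^2/(\bar V+\mathcal I)-o(1)$. For $q_\infty<1$, the coefficients of $\Gam_1$ and $\vg\vg'$ in $\sum_{k\le K}\Gam_k$ converge to those of the infinite sum as $K\to\infty$, uniformly for large $n$. Hence $\bar V/V(\vw^*)$ is arbitrarily close to one for large $K$. Letting $\mathcal I\to0$ and then $K\to\infty$ gives the lower bound $V_\infty$ for every small $\delta$.

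For attainment, recall that $\vw^*$ has bounded entries. Over $\mathcal P_\delta$, both $q$ and $V(\vw^*)$ differ from their central values by $O(\delta)$. For small $\delta$, Proposition \ref{prop1} applies along every sequence in $\mathcal P_\delta$. The limiting maximal truncated risk of $\widehat\beta$ is therefore at most $V_\infty+O(\delta)$. \qed

\begin{thebibliography}{99}

\bibitem[Basak and Zeitouni(2020)]{BZ} Basak, A. and Zeitouni, O. (2020). Outliers of random perturbations of Toeplitz matrices with finite symbols. \emph{Probability Theory and Related Fields} 178, 771--826.

\bibitem[Bekker(1994)]{Bekker} Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. \emph{Econometrica} 62, 657--681.

\bibitem[Boot and Juodis(2026)]{BJ} Boot, T. and Juodis, A. (2026). Testing for peer effects in short panels without identifying the network structure. arXiv:2610.31106.

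\bibitem[Bordenave et al.(2022)]{BCG} Bordenave, C., Chafa\"i, D. and Garc\'ia-Zelada, D. (2022). Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probability Theory and Related Fields} 182, 1163--1181.

\bibitem[Cai et al.(2026)]{CLG} Cai, L., Li, W. and Guo, X. (2026). Testing for peer effects in heteroskedastic fixed-effects panels. arXiv:2610.20045.

\bibitem[Cattaneo et al.(2018)]{CJN} Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

\bibitem[Chernozhukov et al.(2021)]{CHW} Chernozhukov, V., Huang, C. and Wang, W. (2021). Uniform inference on high-dimensional spatial panel networks. arXiv:2105.07424.

\bibitem[Davidson and Szarek(2001)]{DS} Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~1, 317--366.

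\bibitem[de Paula et al.(2025)]{DRS} de Paula, \'A., Rasul, I. and Souza, P. C. L. (2025). Identifying network ties from panel data: Theory and an application to tax competition. \emph{Review of Economic Studies} 92, 2691--2729.

\bibitem[Gill and Levit(1995)]{GL} Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.

\bibitem[Houdr\'e and P\'erez-Abreu(1995)]{HP} Houdr\'e, C. and P\'erez-Abreu, V. (1995). Covariance identities and inequalities for functionals on Wiener and Poisson spaces. \emph{Annals of Probability} 23, 400--419.

\bibitem[Jung and Liu(2025)]{JL} Jung, H. and Liu, X. (2025). Testing for peer effects without specifying the network structure. arXiv:2306.09806, version of October 2025.

\bibitem[Koltchinskii(2024)]{Kol} Koltchinskii, V. (2024). Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321.

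\bibitem[Koltchinskii and Zhilova(2021)]{KZ} Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} 57, 351--386.

\bibitem[Lam and Souza(2020)]{LS} Lam, C. and Souza, P. C. L. (2020). Estimation and selection of spatial weight matrix in a spatial lag model. \emph{Journal of Business \& Economic Statistics} 38, 693--710.

\bibitem[Lata{\l}a(2005)]{Latala} Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proceedings of the American Mathematical Society} 133, 1273--1282.

\bibitem[Lewbel et al.(2023)]{LQT} Lewbel, A., Qu, X. and Tang, X. (2023). Social networks with unobserved links. \emph{Journal of Political Economy} 131, 898--946.

\bibitem[Manresa(2016)]{Manresa} Manresa, E. (2016). Estimating the structure of social interactions using panel data. Working paper.

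\bibitem[Manski(1993)]{Manski} Manski, C. F. (1993). Identification of endogenous social effects: The reflection problem. \emph{Review of Economic Studies} 60, 531--542.

\bibitem[Okui et al.(2025)]{OSW} Okui, R., Sun, Y. and Wang, W. (2025). Recovering latent linkage structures and spillover effects with structural breaks in panel data models. arXiv:2501.09517.

\bibitem[Rider and Silverstein(2006)]{RS} Rider, B. and Silverstein, J. W. (2006). Gaussian fluctuations for non-Hermitian random matrix ensembles. \emph{Annals of Probability} 34, 2118--2143.

\bibitem[S\"avje et al.(2021)]{SAH} S\"avje, F., Aronow, P. M. and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. \emph{Annals of Statistics} 49, 673--701.

\bibitem[Xia et al.(2024)]{XWN} Xia, E., Wainwright, M. J. and Newey, W. (2024). Instrumental variables: A non-asymptotic viewpoint. arXiv:2410.02015.

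\end{thebibliography}
\end{document}
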